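\documentclass[12pt]{article}
\usepackage[top=1in,left=0.9in,right=0.9in,bottom=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}

\title{An Interpolation Inequality for the Heat Equation with Large Drift: Applications to Null Controllability with Isotropic Gradient Nonlinearities of Critical Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $y_t-\Delta y+F(y,|\nabla y|)=0$ in a smooth bounded domain of any dimension, with the Fourier condition $\partial_\nu y+by=f1_\gamma$. Here $b=b(x)\ge0$ is smooth and $\gamma$ is any non-empty open part of the boundary. We assume that $F(y,s)$ is globally Lipschitz in $y$, that $|\partial_sF|\le C(1+s)$, and that $|F(0,s)|\le s\Lambda(s)$, where $\Lambda$ is nondecreasing and $\Lambda(s^2)/\Lambda(s)\to2$. We prove that every continuous initial state can be driven to zero in any time if $\int^\infty ds/(s\Lambda(s))=\infty$. This integral condition is sharp. In particular, for the nonlinearities $\pm|\nabla y|\log^q(1+|\nabla y|)$, $q\geq 0$, null controllability holds if and only if $q\le1$. The range known from Carleman inequalities is $q<1/2$. The main tool is a one-dimensional interpolation inequality whose cost is exponential in the size of the drift rather than in its square.
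\end{abstract}

\section{Introduction}

Global controllability results for semi-linear parabolic equations usually combine a Carleman inequality with a fixed point argument \cite{FI,FCZ}. The way in which the Carleman constants depend on the coefficients then decides how fast the nonlinearity may grow. For nonlinearities that involve the gradient, this leaves a gap between the positive and the negative results. The purpose of this paper is to close that gap when the gradient enters through its modulus.

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with boundary $\Gamma$ of class $C^\infty$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $b\in C^\infty(\Gamma)$ with $b\ge0$, and let $\gamma\subset\Gamma$ and $\omega\subset\Omega$ be non-empty open sets. We consider
\begin{equation}\label{eq}
\begin{array}{lll}
y_t-\Delta y+F(y,|\nabla y|)=v1_\omega&\text{in}&Q,\\
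\partial_\nu y+by=f1_\gamma&\text{on}&\Sigma,\\
y(0)=y_0&\text{in}&\Omega.
\end{array}
\end{equation}
Only one control is used: $v=0$ in the \emph{boundary case}, and $f=0$ in the \emph{distributed case}. All functions are real. A \emph{solution} is a function $y\in C(\overline Q)$ whose spatial gradient is bounded on $\Omega\times(\tau,T)$ for each $\tau>0$, and which satisfies \eqref{eq} in the weak sense for $t>0$. For locally Lipschitz $F$ with $\partial_yF$ bounded, solutions are unique by the maximum principle.

\begin{definition}
System \eqref{eq} is null controllable in time $T$ if for every $y_0\in C(\overline\Omega)$ there is a bounded control for which \eqref{eq} has a solution with $y(T)=0$.
\end{definition}

Villa \cite{V} studies the boundary case for Lipschitz nonlinearities $F(y)$. He leaves gradient terms aside because they produce a drift in the linearized equation $y_t-\Delta y+A\cdot\nabla y+ay=0$. The Carleman method bounds the cost of controlling this equation by $\exp(C\|A\|_\infty^2)$, for fixed $a$ and $T$. On that basis Doubova, Fern\'andez-Cara, Gonz\'alez-Burgos and Zuazua \cite{DFGZ} proved null controllability for gradient terms of size $o(|\nabla y|\log^{1/2}|\nabla y|)$. Fern\'andez-Cara, Gonz\'alez-Burgos, Guerrero and Puel \cite{FGGP1,FGGP2} obtained the same range with Fourier conditions. In the opposite direction, Porretta and Zuazua \cite{PZ} showed that sufficiently superlinear gradient terms impose a waiting time that depends on the data.

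For nonlinearities $y\log^p(1+|y|)$ there was a similar gap, $3/2\le p\le2$, which has recently been closed \cite{LB,crit}. Those results do not concern gradient terms. To our knowledge, the exponent $1/2$ had not been improved.

\textbf{Remark:} When $F=H(|\nabla y|)$, \eqref{eq} is a viscous Hamilton--Jacobi equation. The slope of a stationary one-dimensional profile satisfies $p'=H(p)$. If $\int^\infty ds/H(s)<\infty$, the slope becomes infinite within a finite distance, and the profile shields a region from every control. We show that, for convex $H$ of regular growth, this is the only obstruction.

\subsection{Main results}

The first result replaces the Carleman inequality. It concerns the adjoint operator in one space variable,
\[
L^*\varphi=-\varphi_t-\varphi_{xx}-(A\varphi)_x+a\varphi .
\]

\begin{theorem}\label{T1}
There are absolute constants $C_0\ge1$ and $D\in\mathbb N$, $D\geq 3$, with the following property. Let $N\ge1$ and $\mathcal Q=[-D,D]\times[-3/N,3/N]$. Let $A,a,\varphi$ be smooth real functions on $\mathcal Q$ with $|A|\le N$ and $|a|\le N^2$. Then
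\begin{equation}\label{interp}
\int_{-1}^1|\varphi(x,0)|\,dx\le e^{-N}\sup_t\int_{-D}^D|\varphi|\,dx
+e^{C_0N}\left(\iint_{\mathcal Q}|L^*\varphi|+\int_{-3/N}^{3/N}\!\int_0^{1/2}|\varphi|\right).
\end{equation}
\end{theorem}

No derivative of the coefficients enters the constants, and $N$ needs to dominate only $\|A\|_\infty$, not $\|A\|_\infty^2$.

Let $F:\R\times[0,\infty)\to\R$ be locally Lipschitz, and assume that for some $\kappa>0$
\begin{equation}\label{HF}
|\partial_zF(z,s)|\le\kappa,\qquad|\partial_sF(z,s)|\le\kappa(1+s),\qquad|F(0,s)|\le s\Lambda(s).
\end{equation}
Here $\Lambda:[0,\infty)\to[1,\infty)$ is nondecreasing and
\begin{equation}\label{HL}
\lim_{s\to\infty}\frac{\Lambda(s^2)}{\Lambda(s)}=2,\qquad\int_1^\infty\frac{ds}{s\Lambda(s)}=\infty .
\end{equation}
Examples are $\Lambda(s)=K\log s$ and $\Lambda(s)=K\log s\,\log\log s$ for large $s$, with any $K>0$. No sign condition is imposed on $F$.

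\begin{theorem}\label{T2}
Assume \eqref{HF} and \eqref{HL}. Let $T>0$ and $y_0\in C(\overline\Omega)$. The following statements hold in the boundary case and in the distributed case.
\begin{enumerate}
\item[(i)] For every $y_1\in C(\overline\Omega)$ and $\eps>0$ there is a bounded control for which \eqref{eq} has a solution with $\|y(T)-y_1\|_\infty<\eps$.
\item[(ii)] For every uncontrolled solution $\bar y$ on $[0,T]$ there is a bounded control for which \eqref{eq} has a solution with $y(T)=\bar y(T)$.
\end{enumerate}
In particular, \eqref{eq} is null controllable in every time $T>0$.
\end{theorem}

\begin{theorem}\label{T3}
Let $F(z,s)=\pm H(s)$, where $H$ is locally Lipschitz and nondecreasing and $H(0)=0$. In the distributed case assume that $\Omega\setminus\overline\omega\neq\emptyset$. Let $T>0$.
\begin{enumerate}
\item[(i)] If $\int^\infty ds/H(s)<\infty$, then \eqref{eq} is not null controllable in time $T$.
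\item[(ii)] If $H$ is convex and $H(s^2)/(sH(s))\to2$ as $s\to\infty$, then \eqref{eq} is null controllable in time $T$ if and only if $\int^\infty ds/H(s)=\infty$.
\item[(iii)] If $H(s)=Ks\log^q(1+s)$ with $K>0$ and $q\ge0$, then \eqref{eq} is null controllable in time $T$ if and only if $q\le1$.
\end{enumerate}
\end{theorem}

Part (i) of Theorem \ref{T3} is a barrier argument of the kind used in \cite{LL,PZ}, and we claim no novelty for it. Theorem \ref{T2} does not contain the results of \cite{DFGZ,FGGP2}, which allow anisotropic gradient terms and superlinear growth in $y$.

Section 2 proves Theorem \ref{T1}. The proof uses the determinant of Karlin and McGregor \cite{KM}, the Sturm argument on nodal domains \cite{M}, and a Gaussian energy estimate in the spirit of Caffarelli's monotonicity formula \cite{C}.

Section 3 first uses Theorem \ref{T1} to build very large and very short radial pulses. These pulses do not disturb a state that is constant along rays. Moving their centre produces arbitrary changes of the state in a ball, and that ball then serves as a new control region. Enlarging the set of controls by fast motions goes back, for partial differential equations, to Agrachev and Sarychev \cite{AS}. Differentiation with respect to the centre is borrowed from Helgason's support theorem \cite{H}.

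\section{Preliminary}

The limit in \eqref{HL} and the monotonicity of $\Lambda$ give
\begin{equation}\label{reg}
\Lambda(e^N)=N^{1+o(1)}\quad(N\to\infty),\qquad\Lambda(2s)\le C\Lambda(s).
\end{equation}
We write $\|\cdot\|$ for the supremum norm and $e^{t\Delta}$ for the heat semigroup with the condition $\partial_\nu y+by=0$. The next two lemmas are standard. They are proved in the Appendix.

\begin{lemma}\label{wp}
Assume \eqref{HF} and \eqref{HL}. For $y_0\in C(\overline\Omega)$ and $v\in L^\infty(Q)$, the problem
\[
y_t-\Delta y+F(y,|\nabla y|)=v,\qquad\partial_\nu y+by=0,\qquad y(0)=y_0
\]
has a unique solution $y(t)=S_v(t)y_0$. Its gradient is bounded on $Q$ if $y_0$ is Lipschitz. Moreover,
\begin{gather}
\|S_v(t)y_0-S_{\tilde v}(t)\tilde y_0\|\le e^{\kappa t}\big(\|y_0-\tilde y_0\|+t\|v-\tilde v\|\big),\label{contr}\\
\sqrt t\,\|\nabla y(t)\|\le C,\qquad\|y(t)-e^{t\Delta}y_0\|\le Ct^{1/4},\label{smooth}
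\end{gather}
where $C$ is uniform for $y_0$ and $v$ in bounded sets.
\end{lemma}

\begin{lemma}\label{fix}
Consider a smooth bounded domain $\mathcal O$ with a homogeneous Dirichlet or Fourier condition. Let $z_0\in L^2(\mathcal O)$, let $g$ and $M_0,M_1,E\ge0$ be bounded measurable functions on $\mathcal O\times(0,h)$, and let $\mathcal C\subset C([0,h];L^2(\mathcal O))$ be closed and convex. Put $\mathcal A=\{(A,a):|A|\le M_1,\ |a|\le M_0\}$. Suppose that for each $(A,a)$ in a weak-$*$ dense subset of $\mathcal A$ there is $v$ with $|v|\le E$ such that the solution of
\begin{equation}\label{lin}
z_t-\Delta z+A\cdot\nabla z+az=g+v,\qquad z(0)=z_0
\end{equation}
belongs to $\mathcal C$. Let $G(x,t,z,p)$ be a Carath\'eodory function with $|G|\le M_0|z|+M_1|p|$. Then there are $v$ with $|v|\le E$ and $z\in\mathcal C$ that solve \eqref{lin} with $A\cdot\nabla z+az$ replaced by $G(x,t,z,\nabla z)$.
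\end{lemma}

Carleman inequalities are used only in the final, local step, through the following known result.

\begin{proposition}[\cite{FGGP1,FGGP2}]\label{known}
For $M,T>0$ there is $C>0$ with the following property. If $|A|,|a|\le M$ in $Q$ and $z_0\in L^\infty(\Omega)$, there is $v$ with $\|v\|\le C\|z_0\|$ such that the solution of $z_t-\Delta z+A\cdot\nabla z+az=v1_\omega$, $\partial_\nu z+bz=0$, $z(0)=z_0$ satisfies $z(T)=0$.
\end{proposition}

In one space variable put $Lu=u_t-u_{xx}-(Au)_x+au$. We use two classical interior estimates \cite[Chapters III and IV]{LSU}, whose constants are absolute.
\begin{enumerate}
\item[(R1)] If $|A|,|a|\le1$ and $Lu=0$ in $(-2,2)\times(-1,0]$, then a H\"older norm of $u$ on $[-1,1]\times[-1/2,0]$ is at most $C\iint|u|$.
\item[(R2)] Let $Y\in W^{2,1}_q$ for all $q<\infty$. If $|Y|\le S$ and $|Y_t-Y_{xx}|\le M|Y_x|+M^2S$ for $|x-x_0|<M^{-1}$ and $t_0-M^{-2}<t<t_0$, then $|Y_x(x_0,t_0)|\le CMS$.
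\end{enumerate}

\subsection{Proof of Theorem \ref{T1}}

Reversing time, we may replace $L^*$ by $L$. In this subsection all constants are absolute. We begin with solutions on the whole line.

\begin{lemma}\label{line}
Let $N\ge1$. Let $A,a$ be smooth on $\R\times[-2/N,2/N]$ and compactly supported in $x$, with $|A|\le N$ and $|a|\le N^2$. Let $u$ be a smooth solution of $Lu=0$ with bounded derivatives. If $|u|\le1$ and $|u(x_*,0)|\ge e^{-N}$ for some $|x_*|\le1$, then
\[
\int_{-2/N}^{2/N}\int_0^{1/2}|u|\,dxdt\ge e^{-CN}.
\]
\end{lemma}

\begin{proof}
Let $\phi(s)=(1-s^2)_+^3$. With $q=(1-s^2)_+$ we have $\phi''=24q-30q^2$ and $|\phi'|\le6q^2$. Hence there is $\lambda_0>0$ such that
\begin{equation}\label{bump}
\phi''-200|\phi'|\ge-\lambda_0\phi .
\end{equation}
Put $\lambda=4\lambda_0+1$ and $\theta=2\lambda+3$. A small absolute constant $\eps$ will be fixed along the proof.

\medskip\noindent\textbf{Step 1: reduction to a counting statement.}
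Let $(x_1,t_1)$ maximize $e^{-N|x-x_*|-N^2|t|}|u|$. Then $|x_1|\le2$, $|t_1|\le1/N$ and $|u(x_1,t_1)|\ge e^{-N}$. Put
\[
\tilde u(x,t)=u(x_1+\eps x/N,\ t_1+\eps^2t/N^2)/u(x_1,t_1),\qquad|t|\le N/\eps^2 .
\]
Keeping the notation $L,A,a$ for the rescaled equation, we have
\begin{equation}\label{norm}
L\tilde u=0,\quad|A|\le\eps,\quad|a|\le\eps^2,\quad\tilde u(0,0)=1,\quad|\tilde u|\le e^{\eps|x|+\eps^2|t|}.
\end{equation}
A \emph{cell} is an open interval of length one centred at an even integer. A cell $I$ is \emph{$K$-small} if $\int_I|\tilde u(x,K)|\,dx<e^{-\theta K}$. We claim that for every power of two $K$ with $16\le K\le N/(10\eps)$,
\[
(P_K)\qquad\text{fewer than $K$ of the cells with centre in $[-60K,60K]$ are $K$-small.}
\]

This implies the lemma. Indeed, take the largest such $K$, so that $K>N/(20\eps)$. In the new variable, the interval $(1/8,3/8)$ has length $N/(4\eps)$ and lies in $[-60K,60K]$. It contains at least $K$ cells, and one of them is not $K$-small. So $|u|\ge e^{-N-\theta N/\eps}$ at some point of $(1/8,3/8)\times[-1/N,2/N]$. Now apply (R1) at that point, on the spatial scale $1/(16N)$.

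By (R1) on the scale $1/\eps$, we have $\tilde u\ge1/2$ for $|x|\le c/\eps$ and $|t|\le c/\eps^2$. Thus $(P_{16})$ holds if $\eps$ is small. Suppose that $2K\le N/(10\eps)$, that $(P_K)$ holds and that $(P_{2K})$ fails. Choose $K$ cells that are not $K$-small, with centres $p_1<\dots<p_K$ in $[-60K,60K]$. Choose also $K$ cells that are $2K$-small, with centres $q_1<\dots<q_K$ in $[-120K,120K]$.

\medskip\noindent\textbf{Step 2: a lower bound for a determinant.}
For each $j$, let $v_j$ be the bounded solution of $Lv_j=0$ for $t\ge K$ whose initial value is smooth, is compactly supported in the cell centred at $p_j$, and satisfies
\[
0\le v_j(\cdot,K)\le2e^{\theta K}|\tilde u(\cdot,K)|,\qquad\int v_j(x,K)\,dx=1 .
\]
The function $V(X,t)=\det[v_j(X_i,t)]$ is a bounded solution of
\[
V_t-\Delta_XV-\sum_i\partial_{X_i}\big(A(X_i,t)V\big)+\sum_ia(X_i,t)V=0
\]
in the chamber $X_1<\dots<X_K$, and it vanishes on the walls. It is nonnegative there at $t=K$, since the supports of the $v_j(\cdot,K)$ are ordered. By the maximum principle, $V\ge0$ in the chamber.

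On $[K,2K]$ let $\xi_i(t)$ go affinely from $p_i$ to $q_i$, and let $\rho(t)$ go affinely from $1$ to $1/2$. Put
\[
\psi_i(x,t)=e^{\lambda(t-K)}\phi\big((x-\xi_i(t))/\rho(t)\big).
\]
Since $\xi_{i+1}-\xi_i\ge2$, the supports of the $\psi_i(\cdot,t)$ are ordered and have disjoint interiors. Since $|\xi_i'|\le180$ and $|\rho'|\le1$, \eqref{bump} gives
\[
\partial_t\psi_i+\partial_x^2\psi_i-A\partial_x\psi_i-a\psi_i\ge0 .
\]
Integration by parts now shows that
\[
\det\Big[\int v_j\psi_i\,dx\Big]=\int_{\R^K}V(X,t)\prod_i\psi_i(X_i,t)\,dX
\]
is nondecreasing in $t$. At $t=K$ the matrix is diagonal, with entries at least $\phi(1/2)>e^{-1}$. Put $\phi_i(x)=\phi(2(x-q_i))$ and $P_{ij}=\int v_j(x,2K)\phi_i(x)\,dx$. We obtain
\begin{equation}\label{det}
\det P\ge e^{-K-\lambda K^2}.
\end{equation}

\noindent\textbf{Step 3: a perturbation with many changes of sign.}
Let $\Delta_m>0$ be the largest modulus of an $m\times m$ minor of $P$. The entries of $P$ are nonnegative and each column has sum at most $e^K$, so $\Delta_{K/2}\le e^{K^2/2}$. With \eqref{det}, this gives $\Delta_K/\Delta_{K/2}\ge e^{-(\lambda+1)K^2}$. Hence for some $m>K/2$,
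\[
\Delta_{m-1}/\Delta_m\le e^{2(\lambda+1)K}=e^{(\theta-1)K}.
\]
Take a submatrix that attains $\Delta_m$, and let $i_1<\dots<i_m$ be its rows. By Cramer's rule there are numbers $\alpha_j$ such that
\[
\sum_jP_{i_lj}\alpha_j=2(-1)^le^{-2\theta K}\quad(1\le l\le m),\qquad
|\alpha_j|\le2Ke^{-(\theta+1)K}\le\tfrac14e^{-\theta K}.
\]
On the strip $\R\times[-K/\eps,2K]$, put $w=\tilde u$ for $t<K$ and $w=\tilde u+\sum_j\alpha_jv_j$ for $t\ge K$. At $t=K$ the function is multiplied by a factor in $[1/2,3/2]$. So its sign does not jump, and $\{w<0\}$ is relatively open in the strip. The cells centred at the $q_i$ are $2K$-small, so
\begin{equation}\label{alt}
(-1)^l\int w(x,2K)\phi_{i_l}(x)\,dx\ge e^{-2\theta K}\qquad(1\le l\le m).
\end{equation}

\noindent\textbf{Step 4: so many changes of sign cannot survive.}
For odd $l$, let $O_l$ be the union of the components of $\{w<0\}$ that meet the cell centred at $q_{i_l}$ at time $2K$. There are $m'\ge K/4$ such sets.

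They are pairwise disjoint. Otherwise a simple polygonal arc in $\{w<0\}$, lying below $t=2K$ except at its ends, would join two of these cells. The maximum principle, applied before and after $t=K$ in the region enclosed by the arc and the line $t=2K$, would give $w(\cdot,2K)\le0$ between the ends. This contradicts \eqref{alt} for an even index.

Put $\tau=3K-t$, $\Phi=x^2/(8\tau)$ and $z_l=e^{-\Phi}w1_{O_l}$. The function $w1_{O_l}$ is Lipschitz on each side of $t=K$. Multiply $Lw=0$ by $e^{-\Phi}z_l$ and integrate. For $z=z_l$ and almost every $t$,
\[
\frac12\frac d{dt}\int z^2=-\int z_x^2+\int(\Phi_x^2-\Phi_t-a)z^2-\int Az(z_x-\Phi_xz).
\]
Since $2\Phi_t-3\Phi_x^2=x^2/(16\tau^2)$, Young's inequality and \eqref{norm} give
\[
\frac d{dt}\int z^2\le-\int\Big(z_x^2+\frac{x^2}{16\tau^2}z^2\Big)+4\eps^2\int z^2 .
\]
At $t=K$ the integral $\int z^2$ grows at most by the factor $9/4$. By \eqref{alt},
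\begin{equation}\label{low}
\int z_l(x,2K)^2dx\ge e^{-4\theta K-CK}.
\end{equation}
In particular $z_l(\cdot,t)\not\equiv0$ at every earlier time.

The $z_l(\cdot,t)$ are orthogonal in $L^2(\R)$. The operator $-\partial_x^2+x^2/(16\tau^2)$ has the eigenvalues $(2j+1)/(4\tau)$, $j\ge0$. So the sum of the Rayleigh quotients of the $z_l$ is at least $m'^2/(4\tau)$, and
\[
\frac d{dt}\,\frac1{m'}\sum_l\log\int z_l^2\le-\frac K{16\tau}+4\eps^2\qquad(t\ne K).
\]
At $t=-K/\eps$ we have $\tau\le4K/\eps$, and \eqref{norm} gives $\int z_l^2\le\eps^{-1/2}e^{CK}$. Also $\int_{-K/\eps}^{2K}dt/\tau\ge\log(1/\eps)$. Integrating and using \eqref{low} and $K\ge16$, we get
\[
e^{-4\theta K-CK}\le e^{CK}\eps^{K/16-1/2}\le e^{CK}\eps^{K/32}.
\]
The constants $C$ and $\theta$ do not depend on $\eps$ or $K$, so this is false for small $\eps$. This proves $(P_{2K})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
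Suppose that \eqref{interp} fails, and normalize $\sup_t\int_{-D}^D|\varphi|=1$. Then $\int_{-1}^1|\varphi(x,0)|\,dx>e^{-N}$, and the bracket in \eqref{interp} is smaller than $e^{-C_0N}$.

Multiply $A$, $a$ and $\varphi(\cdot,-3/N)$ by a cut-off in $C_c^\infty(-D,D)$ with values in $[0,1]$, equal to one on $[-D+1,D-1]$. Let $u$ solve the resulting homogeneous Cauchy problem on the line. Then $\int|u(x,t)|\,dx\le e^{6N}$. By (R1) on the scale $1/N$, $|u|\le e^{C_1N}$ for $t\ge-2/N$.

Put $z=\varphi-u$ and $\psi=\chi/\cosh(Nx)$. Here $0\le\chi\le1$ is supported in $[-D+1,D-1]$, equals one on $[-D+2,D-2]$, and has derivatives bounded independently of $D$. Kato's inequality gives
\begin{align*}
\frac d{dt}\int|z|\psi&\le\int|z|\big(\psi''+N|\psi'|+N^2\psi\big)+\int|L\varphi|\\
&\le3N^2\int|z|\psi+CNe^{(8-D)N}+\int|L\varphi| .
\end{align*}
Since $z\psi=0$ initially, Gronwall's lemma yields
\[
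\sup_t\int_{-1}^1|z|\,dx\le\delta:=e^{C_2N}\big(e^{-DN}+e^{-C_0N}\big).
\]
If $C_0$ and $D$ are large, then $|u(x_*,0)|\ge e^{-N}/4$ for some $|x_*|\le1$. Apply Lemma \ref{line} to $e^{-C_1N}u$, with $(C_1+3)N$ in place of $N$. We obtain
\[
e^{-C_3N}\le\int_{-3/N}^{3/N}\int_0^{1/2}|u|\le e^{-C_0N}+6\delta .
\]
The constants $C_1,C_2,C_3$ do not depend on $C_0$ or $D$. So this is a contradiction when $C_0$ and $D$ are large.
\end{proof}

\section{Null controllability problem}

We first solve a problem in one space variable. A control near the right end of an interval cancels a given source within a short time, while the solution stays zero near the left end. The integral condition in \eqref{HL} is used only here.

\begin{proposition}\label{pulse}
Assume \eqref{HL}. Let $X>0$, $0<\mu<X/4$ and $\beta\ge1$. For all sufficiently small $h>0$ the following holds. Let $G(x,t,z,p)$ be a Carath\'eodory function on $(0,X)\times(0,h)\times\R^2$ with
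\[
|G|\le\beta\big(|z|+\Lambda(|p|)|p|\big).
\]
Let $g$ be measurable, with $|g|\le\beta/h$ and $g=0$ outside $[\mu,X-\mu]\times[h/3,2h/3]$. Then there is $Y\in\bigcap_{q<\infty}W^{2,1}_q((0,X)\times(0,h))$ such that:
\begin{enumerate}
\item[(i)] $Y$ vanishes near $x=0$, near $x=X$ and at $t=0$, and $|Y(\cdot,h)|\le h$;
\item[(ii)] $Y_t-Y_{xx}+G(x,t,Y,Y_x)-g$ is bounded, and its modulus is at most $1$ for $x\le X-\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: the weights.}
Let $B\ge\max\{16,2C_0+3\}$ be a power of two. Put $m=2D+2$, $\delta=\min\{1,\mu/(10m)\}$ and
\[
\ell(N)=\beta\Lambda(e^N),\qquad N_k=\frac{B^k}h,\qquad d_k=\min\Big\{\delta,\frac{N_k}{\ell(N_{k+2m})}\Big\}\qquad(k\ge0).
\]
By \eqref{HL}, $\ell(BN)/\ell(N)\to B$. Hence $d_{k+1}/d_k\to1$ uniformly in $k$ as $h\to0$. Together with \eqref{reg}, this gives, for small $h$,
\[
d_k\ge1/N_k,\qquad d_j\ge d_k/2\quad\text{if }|j-k|\le2D .
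\]
Moreover $\int^\infty dN/\ell(N)=\infty$ and $\int_{N_j}^{N_{j+1}}dN/\ell(N)\le BN_j/\ell(N_j)$. Therefore $\sum_kd_k=\infty$.

Put $x_k=\sum_{j<k}d_j$ and $I_k=[x_k,x_{k+1})$. Finitely many of these intervals cover $(0,X)$. Let $k^*$ be the first index with $x_{k^*}\ge X-\mu$. Define the step functions
\[
M=\ell(N_{k+m+2})\ \text{ on }I_k,\qquad
E=\begin{cases}e^{-N_0}&\text{on }I_0\cup I_1\cup I_2,\\ e^{N_{k+m}}&\text{on }I_k,\ k\ge3.\end{cases}
\]
The intervals $I_k$ with $2D+3\le k<k^*$ cover $(\mu,X-\mu)$. For these $k$, the interval $J_k=(x_{k+1}-Dd_k,x_{k+1}+Dd_k)$ lies in $(0,X)$ and in $I_{k-2D}\cup\dots\cup I_{k+2D}$. Thus
\begin{equation}\label{onJ}
M\le N_k/d_k\quad\text{and}\quad E\ge e^{N_{k+2}}\qquad\text{on }J_k .
\end{equation}

\noindent\textbf{Step 2: the linear case.}
Let $A,a\in C_c^\infty((0,X)\times(0,h))$ with $|A|\le M$ and $|a|\le\beta$. Consider
\[
Y_t-Y_{xx}+AY_x+aY=g+v,\qquad Y(0,t)=Y(X,t)=0,\qquad Y(\cdot,0)=0 .
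\]
We claim that there is $v$ with $|v|\le E1_{(X-\mu,X)}$ such that
\begin{equation}\label{constr}
|Y|\le E,\qquad|Y(\cdot,h)|\le e^{-N_0}.
\end{equation}

Suppose not. The attainable pairs $(Y(\cdot,h),Y)$ and the pairs satisfying \eqref{constr} are disjoint, convex, weak-$*$ compact subsets of $L^\infty\times L^\infty$. They are strictly separated by some $(\varphi_h,\sigma)\in L^1\times L^1$. As both sets are bounded, we may take $\varphi_h$ and $\sigma$ smooth and compactly supported, with $\|\varphi_h\|_{L^1}+\|\sigma\|_{L^1}=1$.

Let $\varphi$ solve $L^*\varphi=\sigma$ with Dirichlet conditions and $\varphi(h)=\varphi_h$. Then $\|\varphi(t)\|_{L^1}\le e^{\beta h}\le2$, and
\[
\int Y(h)\varphi_h+\iint Y\sigma=\iint(g+v)\varphi .
\]
Minimizing over $v$ in the separation inequality, we find
\begin{equation}\label{sep}
\beta\ge\iint g\varphi>e^{-N_0}\|\varphi_h\|_{L^1}+\iint E|\sigma|+\int_0^h\!\int_{X-\mu}^XE|\varphi|\ \ge\ e^{-N_0}.
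\end{equation}
For small $h$ we have $\beta\sum_{k\ge1}e^{-N_k}<e^{-N_0}$. So there are $k$ with $2D+3\le k<k^*$ and $t_k\in[h/3,2h/3]$ such that
\begin{equation}\label{mass}
\int_{I_k}|\varphi(x,t_k)|\,dx\ge e^{-N_k}.
\end{equation}

Apply Theorem \ref{T1}, with $N=2N_k$, to $\varphi(x_{k+1}+d_kx,\ t_k+d_k^2t)$. This is allowed by \eqref{onJ}. With $T_k=\{t:|t-t_k|\le3d_k^2/(2N_k)\}$, we get
\[
e^{-N_k}\le2e^{-2N_k}+e^{2C_0N_k}\Big(\int_{T_k}\!\int_{J_k}|\sigma|+d_k^{-2}\int_{T_k}\!\int_{I_{k+1}}|\varphi|\Big).
\]
By \eqref{onJ} and \eqref{sep}, the integral of $|\sigma|$ is at most $\beta e^{-N_{k+2}}$. Since $B\ge2C_0+3$, it follows for small $h$ that
\begin{equation}\label{next}
\int_{T_k}\int_{I_{k+1}}|\varphi|\ge d_k^2\,e^{-N_{k+1}}.
\end{equation}
As $|T_k|\le d_k^2$, \eqref{mass} holds for $k+1$ with some $t_{k+1}\in T_k$.

We repeat this step. The half-lengths of the $T_k$ add up to at most $\frac32h\sum_{k\ge1}B^{-k}\le h/10$, so all of them stay in $(0,h)$. When $k+1=k^*$, \eqref{next} and \eqref{sep} give $N_{k^*}^{-2}e^{-N_{k^*}}\le\beta e^{-N_{k^*+m}}$. This is false for small $h$, and the claim is proved.

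\medskip\noindent\textbf{Step 3: the nonlinear case.}
For $x\in I_k$, truncate the variable $p$ in $G$ at the levels $\pm e^{N_{k+m+2}}$. The truncated function is bounded by $\beta|z|+M|p|$. By Step 2 and Lemma \ref{fix}, the truncated equation has a solution $Y$ satisfying \eqref{constr}, for some $v$ with $|v|\le E1_{(X-\mu,X)}$. This $Y$ solves a linear equation with bounded coefficients and a bounded source, so it belongs to every $W^{2,1}_q$.

Extend $Y$ by zero to $t<0$. Apply (R2) on the scale $N_k^{-2}$ at the points of $I_k$, $k\ge1$, with $x\le X-\mu/2$. This gives
\[
|Y_x|\le CN_k^2e^{N_{k+m+1}}\le e^{N_{k+m+2}}.
\]
So the truncation is inactive on $[x_1,X-\mu/2]$. On $I_1$ the same estimate gives $|Y_x|\le CN_1^2e^{-N_0}$.

Finally, multiply $Y$ by a smooth cut-off $\chi$ that equals one on $[x_2,X-\mu]$ and vanishes outside $[x_1,X-\mu/2]$, with $|\chi'|^2+|\chi''|\le CN_1^2$ on $I_1$. The error created on $I_1$ is $O(N_1^3e^{-N_0})$, which is less than $1$ for small $h$. The function $\chi Y$ satisfies (i) and (ii).
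\end{proof}

\subsection{The semi-linear case in any dimension}

In this subsection we assume \eqref{HF} and \eqref{HL} and work in the distributed case. A control is \emph{admissible} if it is bounded and vanishes outside $\omega$. For $y,y'\in C(\overline\Omega)$ put
\[
\dd_0(y,y')=\lim_{\tau\downarrow0}\ \inf\big\{\|S_v(t)y-y'\|:\ 0\le t\le\tau,\ v\text{ admissible}\big\},
\]
and $\dd(y,y')=\max\{\dd_0(y,y'),\dd_0(y',y)\}$. By \eqref{contr} and concatenation of controls, $\dd$ satisfies the triangle inequality. Clearly $\dd(y,y')\le\|y-y'\|$. Our aim is to show that $\dd$ vanishes identically.

\begin{definition}
An open set $U\subset\Omega$ is \emph{free} if $\dd(y,y')=0$ whenever $y-y'\in C_c(U)$.
\end{definition}

A union of free sets is free, by a partition of unity.

The set $\omega$ is free. Indeed, smooth functions satisfying the boundary condition are dense in $C(\overline\Omega)$. If $y$ is one of them and $w\in C_c^\infty(\omega)$, then $y+(t/h)w$ solves the equation on $(0,h)$ with source $w/h+O(1)$. By \eqref{contr}, the control $w/h$ takes $y$ to $y+w+O(h)$.

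The next lemma says that a free set can be used as a control region.

\begin{lemma}\label{trotter}
Let $U$ be free, let $y_0$ be Lipschitz, and let $v\in L^\infty(\Omega\times(0,h))$ vanish for $x$ outside a compact subset of $U$. For every $\eps>0$, some admissible control takes $y_0$ to within $\eps$ of $S_v(h)y_0$ in a time at most $h+\eps$.
\end{lemma}

\begin{proof}
Put $y(t)=S_v(t)y_0$. Its gradient is bounded. Take $v_k\in C_c^\infty(U\times(0,h))$ with $v_k\to v$ in $L^q$, $q>n+2$. Let $\zeta_k$ solve the linear heat equation with source $v_k-v$, the homogeneous Fourier condition and zero initial value. Then $\zeta_k$ and $\nabla\zeta_k$ tend to zero uniformly. So $y+\zeta_k$ solves the nonlinear equation with source $v_k+o(1)$, where the error is uniform. By \eqref{contr}, $S_{v_k}(h)y_0\to y(h)$. We may therefore assume $v\in C_c^\infty(U\times(0,h))$.

Put $t_j=jh/k$ and $\zeta(t)=\int_t^{t_{j+1}}v$ for $t\in[t_j,t_{j+1})$. On this interval $y+\zeta$ solves the equation with source
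\[
-\Delta\zeta+F(y+\zeta,|\nabla y+\nabla\zeta|)-F(y,|\nabla y|)=O(1/k).
\]
Hence $S_0(h/k)\big(y(t_j)+\zeta(t_j)\big)=y(t_{j+1})+O(k^{-2})$. Since $U$ is free and $\zeta(t_j)\in C_c(U)$, an admissible control takes $y(t_j)$ to $y(t_{j+1})+O(k^{-2})$ in a time at most $h/k+k^{-2}$. Concatenate these $k$ controls, use \eqref{contr}, and take $k$ large.
\end{proof}

\begin{proposition}\label{ball}
If $x_0$ belongs to a free set $U$ and $0<R<\operatorname{dist}(x_0,\Gamma)$, then $B(x_0,R)$ is free.
\end{proposition}

\begin{proof}
Choose $\rho\in(0,R/4)$ with $B(x_0,4\rho)\subset U$ and $\overline B(x_0,R+\rho)\subset\Omega$. Put $\Omega'=\overline\Omega\setminus B(x_0,3\rho)$. Since $U$ is free, $\dd(y,y')$ depends only on the restrictions of $y$ and $y'$ to $\Omega'$. By Tietze's theorem we may regard $\dd$ as a pseudo-distance on $C(\Omega')$, dominated by the uniform distance.

For $c\in B(x_0,\rho)$ write $r_c=|x-c|$ and $\xi_c=(x-c)/r_c$. Note that $r_c>2\rho$ on $\Omega'$. We call $y\in C(\Omega')$ \emph{conical in $B(c,r)$} if $y=\psi(\xi_c)$ on $\Omega'\cap\{r_c\le r\}$, for some $\psi\in C(\mathbb S^{n-1})$. Let $\Pi_m$ be the space of restrictions to $\mathbb S^{n-1}$ of the polynomials of degree at most $m$. We prove the following statement by induction on $m$.
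\begin{quote}
$(H_m)$ Let $c\in B(x_0,\rho)$, let $2\rho<r\le R$, and let $y$ be conical in $B(c,r)$. Let $W:[2\rho,\infty)\to\Pi_m$ be continuous and zero on $[r,\infty)$. Then $\dd\big(y,\,y+W(r_c,\xi_c)\big)=0$.
\end{quote}

\noindent\textbf{Step 1: proof of $(H_0)$.}
By uniform approximation on $\Omega'$, we may assume that $W\in C_c^\infty(\rho,r)$. We may also assume that $y\in C^\infty(\overline\Omega)$, that $y$ satisfies the boundary condition, and that $y=\psi(\xi_c)$ for $\rho/2\le r_c\le r$.

Let $\vartheta:[0,h]\to[0,1]$ be smooth, with $\vartheta'$ supported in $[h/3,2h/3]$ and $|\vartheta'|\le C/h$. We let it go either from $0$ to $1$ or from $1$ to $0$. Apply Proposition \ref{pulse} with $X=r-\rho/2$, a small $\mu\le\rho/2$, and
\begin{align*}
g(x,t)&=-\vartheta'W,\\
G(x,t,z,p)&=\frac{n-1}{r-x}\,p+F(\vartheta W+z,|\vartheta W'-p|)-F(\vartheta W,|\vartheta W'|).
\end{align*}
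Here $W$ and $W'$ are evaluated at $r-x$. The required bound on $G$ holds with $\beta$ independent of $h$. For $|p|\le1$ it follows from the derivative bounds in \eqref{HF}. For $|p|\ge1$ it follows from the first and third bounds in \eqref{HF} and from \eqref{reg}.

Put $V=\vartheta(t)W(r_c)+Y(r-r_c,t)$, where $Y$ is extended by zero. Then $V_t-\Delta V+F(V,|\nabla V|)$ is bounded, and on $\{r_c\ge\rho\}$ the bound does not depend on $h$.

On the support of $V$, the vector $\nabla V$ is radial and $\nabla y$ is tangential. Thus $|\nabla(y+V)|^2=|\nabla y|^2+|\nabla V|^2$ everywhere, and \eqref{HF} gives
\begin{equation}\label{orth}
\big|F(y+V,|\nabla(y+V)|)-F(V,|\nabla V|)\big|\le\kappa\big(|y|+|\nabla y|+\tfrac12|\nabla y|^2\big).
\end{equation}
The right-hand side does not depend on $V$, however large $V$ is.

Consequently $y+V$ solves the equation with a source $v+e$, where $v$ is bounded and supported in $\overline B(c,\rho)\subset U$, and $\|e\|\le C$ uniformly in $h$. By \eqref{contr},
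\[
S_v(h)\big(y+\vartheta(0)W(r_c)\big)=y+\vartheta(h)W(r_c)+O(h).
\]
Apply Lemma \ref{trotter} and let $h\to0$. The two choices of $\vartheta$ give $(H_0)$.

\medskip\noindent\textbf{Step 2: moving the centre.}
Assume $(H_m)$. Let $\mathcal E$ consist of the monomials of degree at most $m$ and of the polynomials $(\xi_i-1)P(\xi)$, where $1\le i\le n$ and $P$ is a monomial of degree $m$. This finite family spans $\Pi_{m+1}$, and its elements are bounded by $2$ on the sphere.

Let $P^*\in\mathcal E$, $\lambda\in\R$, $\eta>0$ and $2\rho\le s'<s\le R$. Let $y$ be conical in $B(c,s)$. We claim that there is $w\in C(\Omega')$ with
\begin{equation}\label{stair}
\begin{gathered}
w=\lambda P^*(\xi_c)\ \text{ for }r_c\le s',\qquad w=0\ \text{ for }r_c\ge s,\\
|w|\le2|\lambda|+\eta,\qquad\dd(y,y+w)\le\eta .
\end{gathered}
\end{equation}
For the monomials of degree at most $m$ this follows directly from $(H_m)$. So let $P^*=(\xi_i-1)P$. For $x\neq0$ put
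\[
u(x)=\lambda P(x)\int_s^{|x|}\tau^{-m}d\tau,\qquad u_1(x)=\lambda\,\partial_iP(x)\int_s^{|x|}\tau^{-m}d\tau .
\]
Then $\partial_iu=u_1+\lambda\xi_iP(\xi)$, where $\xi=x/|x|$. Also $|u(x)|\le|\lambda|(s-|x|)$ for $|x|\le s$.

For small $\alpha>0$ put $c'=c+\alpha e_i\in B(x_0,\rho)$ and $Z(t,\xi)=(\alpha^{-1}u+u_1)(t\xi)$. Note that $Z(t,\cdot)\in\Pi_m$. Define
\[
w_1=\alpha^{-1}u(x-c)\,1_{\{r_c\le s\}},\qquad
w_2=\big(Z(r_{c'},\xi_{c'})-Z(s-\alpha,\xi_{c'})\big)1_{\{r_{c'}\le s-\alpha\}} .
\]
We have $x-c=(x-c')+\alpha e_i$ and $Z(s-\alpha,\xi)=-\lambda P(\xi)+O(\alpha)$. Since $\overline B(c',s-\alpha)\subset\overline B(c,s)$, Taylor's formula gives
\begin{equation}\label{taylor}
w_1-w_2=\lambda P^*(\xi_{c'})+O(\alpha)\qquad\text{on }\Omega'\cap\{r_{c'}\le s-\alpha\}.
\end{equation}
On the rest of $\Omega'$ we have $w_2=0$ and $r_c\ge s-2\alpha$, so $|w_1-w_2|\le2|\lambda|$ there.

By $(H_m)$ with centre $c$, $\dd(y,y+w_1)=0$. As $\alpha\to0$, $\xi_{c'}\to\xi_c$ uniformly on $\Omega'$. So \eqref{taylor} shows that $y+w_1-w_2$ is within $o(1)$ of a function that is conical in $B(c',s-\alpha)$. By $(H_m)$ with centre $c'$,
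\[
\dd(y+w_1-w_2,\ y+w_1)=o(1).
\]
Hence $\dd(y,y+w_1-w_2)=o(1)$. Using \eqref{taylor} again, we can change $w_1-w_2$ by $o(1)$ inside $\{r_c<s\}$ so that it equals $\lambda P^*(\xi_c)$ for $r_c\le s'$. For small $\alpha$ this gives \eqref{stair}.

\medskip\noindent\textbf{Step 3: proof of $(H_{m+1})$.}
Let $y$ and $W$ be as in $(H_{m+1})$, and let $\eta>0$. Since $W$ is uniformly continuous and $\mathcal E$ spans $\Pi_{m+1}$, there are radii $r\ge s_1>\dots>s_l>s_{l+1}=2\rho$, elements $P_k\in\mathcal E$ and numbers $|\lambda_k|\le\eta$ such that
\[
\Big|W(t,\xi)-\sum_{k\le l:\ s_k>t}\lambda_kP_k(\xi)\Big|\le\eta\qquad(t\ge2\rho).
\]
Put $y^0=y$. Suppose that $y^{k-1}$ is conical in $B(c,s_k)$. Apply \eqref{stair} to it, with $\lambda_kP_k$, the radii $s_{k+1}<s_k$ and the tolerance $\eta/l$. Put $y^k=y^{k-1}+w$. This function is conical in $B(c,s_{k+1})$, so we can continue.

At the end $\dd(y,y^l)\le\eta$. The shells $s_{k+1}<r_c<s_k$ are disjoint, so $\|y^l-y-W(r_c,\xi_c)\|\le6\eta$. Since $\eta$ is arbitrary, $(H_{m+1})$ follows.

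\medskip\noindent\textbf{Step 4: conclusion.}
Let $y-y'\in C_c(B(x_0,R))$. Let $\hat y$ equal $y$ outside $B(x_0,R)$ and $y(x_0+R\xi_{x_0})$ inside. It is conical in $B(x_0,R)$. By the Stone--Weierstrass theorem, $y-\hat y$ and $y'-\hat y$ are uniform limits on $\Omega'$ of functions $W(r_{x_0},\xi_{x_0})$ as in $(H_m)$, with $m$ varying. Therefore $\dd(\hat y,y)=\dd(\hat y,y')=0$, and $\dd(y,y')=0$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\textbf{Step 1: part (i) in the distributed case.}
Let $U$ be the union of all free sets. It is free and contains $\omega$. By Proposition \ref{ball} it is relatively closed in $\Omega$, so $U=\Omega$.

Let $y,y'\in C(\overline\Omega)$. Take $\chi_k\in C_c(\Omega)$ with $0\le\chi_k\le1$ and $\chi_k\to1$ pointwise, and put $y^k=y+\chi_k(y'-y)$. Then $\dd(y,y^k)=0$. For fixed $t>0$, $e^{t\Delta}y^k\to e^{t\Delta}y'$ uniformly. By \eqref{smooth},
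\[
\limsup_{k\to\infty}\|S_0(t)y^k-y'\|\le Ct^{1/4}+\|e^{t\Delta}y'-y'\|.
\]
The right-hand side tends to zero with $t$. With \eqref{contr}, this shows that $\dd_0(y,y')=0$.

Given $y_1$ and $\eps$, choose $\tau\in(0,T)$ such that $\|S_0(t)y_1-y_1\|<\eps/2$ for $t\le\tau$. Use no control until time $T-\tau$. Then go to within $e^{-\kappa T}\eps/2$ of $y_1$ in a time at most $\tau$, and use no control afterwards. By \eqref{contr}, $\|y(T)-y_1\|<\eps$.

\medskip\noindent\textbf{Step 2: part (i) in the boundary case.}
Push a small part of $\gamma$ outwards. This gives a smooth bounded connected domain $\tilde\Omega\supset\Omega$ with $\Gamma\setminus\gamma\subset\partial\tilde\Omega$ and $\tilde\omega:=\tilde\Omega\setminus\overline\Omega\neq\emptyset$. Choose a smooth coefficient $\tilde b\ge0$ on $\partial\tilde\Omega$ that equals $b$ on $\Gamma\setminus\gamma$.

Take $f=0$ until time $T/2$. The state is then Lipschitz. Extend it to a Lipschitz function on $\tilde\Omega$, extend $y_1$ continuously, and apply Step 1 in $\tilde\Omega$ on $(T/2,T)$ with control region $\tilde\omega$. The resulting solution has a bounded gradient. Its restriction to $\Omega$ solves \eqref{eq} with $v=0$ and the bounded control $f=(\partial_\nu y+by)|_\gamma$.

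\medskip\noindent\textbf{Step 3: part (ii).}
By part (i), we can make $\|y(T/3)-\bar y(T/3)\|$ as small as we wish. Use no control on $(T/3,2T/3)$, and put $z_0=(y-\bar y)(2T/3)$. By \eqref{contr}, $z_0$ is uniformly small. By \eqref{smooth} and the $W^{2,1}_q$ estimates, it stays bounded in $C^{1,1/2}(\overline\Omega)$. Hence $z_0$ is as small as we wish in $W^{1,\infty}(\Omega)$.

On $(2T/3,T)$ put
\[
G(x,t,z,p)=F(\bar y+z,|\nabla\bar y+\pi(p)|)-F(\bar y,|\nabla\bar y|),
\]
where $\pi$ is the projection onto the closed unit ball. Then $|G|\le M(|z|+|p|)$, with $M$ independent of $z_0$.

In the distributed case, Proposition \ref{known} and Lemma \ref{fix} give $v$ with $\|v\|\le C\|z_0\|$ and a solution of
\[
z_t-\Delta z+G(x,t,z,\nabla z)=v1_\omega,\qquad\partial_\nu z+bz=0,\qquad z(2T/3)=z_0,\qquad z(T)=0 .
\]
This $z$ solves a linear equation with coefficients bounded by $M$. Duhamel's formula, \eqref{heat} below and Gronwall's lemma give $\|\nabla z\|\le C\|z_0\|_{W^{1,\infty}}\le1$. So $\pi(\nabla z)=\nabla z$, and $y=\bar y+z$ is the required solution.

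In the boundary case, extend $z_0$ to $\tilde\Omega$ with a small $W^{1,\infty}$ norm, and extend $G$ by zero. Apply the same argument in $\tilde\Omega$ with control region $\tilde\omega$, and restrict $z$ to $\Omega$. The control is $f=(\partial_\nu z+bz)|_\gamma$.

Since $F(0,0)=0$, we may take $\bar y=0$. This gives null controllability.\qed

\subsection{Proof of Theorem \ref{T3}}

Replacing $y$ by $-y$, we may assume $F=H$. Suppose that $\int^\infty ds/H<\infty$. Since $H$ is nondecreasing, $H(s)/s\to\infty$. Fix a closed ball $\overline B(x_0,R)\subset\Omega$ on which no control acts.

Let $p$ solve $p'=\frac12H(p)+C_1$ with $p(0)=0$. For large $C_1$, it blows up at some $R_1<R$. Put $W(x)=\int_0^{|x-x_0|}p$. The quotient $p(r)/r$ is bounded near $0$ and is $o(H(p))$ near $R_1$. Therefore
\[
\Delta W=p'+\frac{n-1}r\,p\le H(|\nabla W|)+C_2\qquad\text{in }B(x_0,R_1).
\]
Let $y$ be a solution for any control, and let $\tau>0$. If $R'<R_1$ is close to $R_1$, then $\partial_r(y-W)<0$ on $\partial B(x_0,R')\times(\tau,T)$. Apply the maximum principle to $y-W-C_2t$ in this cylinder, and then let $\tau\to0$. We obtain
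\[
y(x_0,T)\le\max_{\overline\Omega}y_0+C_2T .
\]
So no initial state with $y_0<-C_2T$ can be driven to zero. This proves (i), and the negative halves of (ii) and (iii).

For the positive half of (ii), take $\Lambda(s)=\max\{1,H(s)/s\}$, with $\Lambda(0)=1$. It is nondecreasing by convexity, and it satisfies \eqref{HL}. Also $H'(s)\le H(2s)/s\le2\Lambda(2s)$, so \eqref{HF} holds by \eqref{reg}. For (iii) with $q\le1$, take $\Lambda(s)=(1+K)\log(e+s)$. In both cases Theorem \ref{T2} applies.\qed

\section{Conclusions and further problems}

For convex isotropic gradient terms of regular growth, the barrier of Theorem \ref{T3} is the only obstruction to global null controllability. For these equations, the exponent $1/2$ was a limitation of the Carleman method.

Isotropy is used twice in the proof: radial functions solve a one-dimensional equation, and \eqref{orth} holds. We do not know the critical growth for a general nonlinearity $F(\nabla y)$ when $n\ge2$. Inequality \eqref{orth} also uses the Lipschitz dependence on $y$. It would be interesting to treat a term $|\nabla y|\log|\nabla y|$ together with the critical term $y\log^2|y|$ of \cite{crit}. Finally, our construction passes through several limits and gives no useful bound on the size of the control.

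\appendix
\section{Appendix: proofs of Lemmas \ref{wp} and \ref{fix}}

\begin{proof}[Proof of Lemma \ref{wp}]
The difference of two solutions satisfies a linear equation. Its potential is bounded by $\kappa$, and its drift is bounded for $t\ge\tau>0$. Since $b\ge0$, the maximum principle on $(\tau,T)$ and the limit $\tau\to0$ give \eqref{contr}, and hence uniqueness.

The semigroup $e^{t\Delta}$ is strongly continuous on $C(\overline\Omega)$. For $t\le T$ it satisfies the classical estimates
\begin{equation}\label{heat}
\|\nabla e^{t\Delta}w\|\le Ct^{-1/2}\|w\|,\qquad\|\nabla e^{t\Delta}w\|\le C\|w\|_{W^{1,\infty}} .
\end{equation}
Let $y_0$ be Lipschitz, and replace $F(z,s)$ by $F(z,\min\{s,S\})$. This problem is globally Lipschitz, so it has a solution. By the maximum principle, the solution is bounded independently of $S$.

By \eqref{HF} and \eqref{reg}, $|F(z,s)|\le\kappa|z|+C(1+s^{3/2})$. For $t_0\geq0$ put $\Theta(\tau)=\sup_{0<t\le\tau}\sqrt t\,\|\nabla y(t_0+t)\|$. Duhamel's formula gives
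\[
\Theta(\tau)\le C_1\big(1+\tau^{1/4}\Theta(\tau)^{3/2}\big),
\]
where $C_1$ depends on the data only through bounds for $\|y_0\|$ and $\|v\|$. By continuity, $\Theta(\tau)\le2C_1$ for $\tau\le\tau_0(C_1)$. This gives the first estimate in \eqref{smooth}. The second follows from Duhamel's formula.

Two further applications of that formula, with the second estimate in \eqref{heat}, give first $\|\nabla y(t)\|\le Ct^{-1/4}$ and then $\|\nabla y(t)\|\le C$. These constants do not depend on $S$, so the truncation is inactive for large $S$. Continuous data are treated by uniform approximation, using \eqref{contr}, \eqref{smooth} and the $W^{2,1}_q$ estimates away from $t=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fix}]
Put $\mathcal X=C([0,h];L^2(\mathcal O))\cap L^2(0,h;H^1(\mathcal O))$. The solutions of \eqref{lin} with $(A,a)\in\mathcal A$ and $|v|\le E$ are bounded in $\mathcal X$. They differ from the solution of the free heat equation by a bounded subset of $W^{2,1}_2$. By \cite{S}, they lie in a compact convex set $\mathcal K\subset\mathcal X$. Give $\mathcal A$ the weak-$*$ topology.

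Let $\mathcal Z(A,a)$ be the set of those solutions that belong to $\mathcal C$. It is convex. The graph of $\mathcal Z$ is closed, because weak-$*$ convergence of the coefficients and strong convergence in $\mathcal X$ allow us to pass to the limit in \eqref{lin}. By density and compactness, $\mathcal Z(A,a)\neq\emptyset$ for every $(A,a)\in\mathcal A$.

For $z\in\mathcal K$, let $\mathcal B(z)$ be the set of $(A,a)\in\mathcal A$ such that $A\cdot\nabla z+az=G(x,t,z,\nabla z)$ almost everywhere. It is convex, and the graph of $\mathcal B$ is closed. With the convention $0/0=0$, it contains
\[
\frac{G(x,t,z,\nabla z)}{M_1|\nabla z|+M_0|z|}\,\Big(M_1\frac{\nabla z}{|\nabla z|},\ M_0\frac z{|z|}\Big).
\]
By the Kakutani--Fan--Glicksberg theorem, the map $(z,(A,a))\mapsto\mathcal Z(A,a)\times\mathcal B(z)$ has a fixed point in $\mathcal K\times\mathcal A$. Its first component is the required solution.
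\end{proof}

\end{document}
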